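# Target Density and Control Energy of Weighted Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** The energy needed to control several nodes of a network is usually estimated from the target farthest from the input. This leaves open the cost of moving a nearby target when many other targets must end at zero. We determine this cost for every positively weighted path that is driven from one end and has its spectrum in a compact interval of the negative axis. The class includes the quotients of stable infinite path graphs and balloon graphs. For a fixed moved node, our first result gives the energy up to a constant factor, uniformly in the other targets and the control time. It reveals a transition at target density one half, whatever the weights. For periodic or independent random targets, the steady state energy stays bounded below this density and grows as a power of the path length above it. Our second result shows that steady state energies are comparable to sums of single target energies exactly when the square roots of the target distances are separated. Finally, we extend the first result to dead ends of stable undirected networks with several drivers.

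## 1 Introduction

The minimum control energy of a network depends strongly on the number of drivers and targets [2], [3] and on the distances between them [1], [4]. Klickstein and Sorrentino [1] computed the controllability Gramian of the infinite path graph and introduced the balloon graph to model redundant paths. From the two target problem they argued that the most distant target dominates the energy. Later work bounded the multiple target energy from below by that of the farthest target [5], solved the single target problem on the directed balloon graph [6], and obtained sign patterns and cutset bounds for Gramian submatrices [7].

These results do not say how many targets one driver can handle independently. Suppose one node is to be moved while a prescribed set of other nodes must be at zero at the final time. How large can that set be before the energy becomes unbounded?

We answer this question for all weighted paths satisfying the spectral bound (2) below. Although moving a distant node is typically exponentially expensive, leaving it at zero is cheap. On the stable infinite path graph, the steady state energy to move the driver node stays bounded if every third node up to distance $n$ must end at zero. It is of order $\log n$ for every second node and of order $n$ for every node. The same orders hold for arbitrary, even disordered, weights. We also determine when single target energies suffice to predict the multiple target energy.

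The closest earlier results come from approximation theory. For the uniform directed path, finiteness of the energy is decided by Müntz's theorem [9] in finite time and by a theorem of Fuchs [8] in the steady state. Fuchs proved that, for separated positive $\lambda_n$, the functions $t^{\lambda_n}e^{-t}$ are complete in $L^2(0,\infty)$ exactly when $\int_1^\infty r^{-2}\exp(2\sum_{\lambda_n<r}1/\lambda_n)\,dr=\infty$. Section 3 adapts his method to obtain the estimates we need.

That method requires responses that are analytic in the node index, which a general weighted path does not provide. Our main step, in Section 4, is an exact comparison of any weighted path with two uniform directed paths. It is in the spirit of Smith's improvement theorem [10] and uses total positivity, which for birth and death processes goes back to Karlin and McGregor [11]. Similar energies for uniform directed and undirected chains were observed numerically in [4].

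## 2 Background

### 2.1 Control of Weighted Paths

A *weighted path* has nodes $0,1,2,\dots$, finitely or infinitely many, and dynamics

$$\dot x_\ell=f_{\ell-1}x_{\ell-1}-p_\ell x_\ell+g_\ell x_{\ell+1}+\delta_{\ell,0}\,u,\qquad x_\ell(0)=0,\tag{1}$$

with $f_\ell>0$ and $g_\ell\ge0$. Let $A$ be the matrix of (1), and let $J$ be the symmetric tridiagonal matrix with diagonal $-p_\ell$ and off-diagonal $\sqrt{f_\ell g_\ell}$. We assume throughout that

$$-bI\preceq J\preceq-aI,\qquad 0<a\le b<\infty.\tag{2}$$

Put $F_j=f_0\cdots f_{j-1}$, with $F_0=1$.

Many graphs reduce to (1). Consider an undirected graph with uniform regulation in which the numbers of neighbors that a node at distance $\ell$ from the driver has at distances $\ell-1$, $\ell$ and $\ell+1$ depend only on $\ell$. Nodes at equal distance then have equal states, which obey (1), and $F_j$ counts the shortest paths to a node at distance $j$. The matrix $J$ represents the network's matrix on vectors that depend only on distance, so (2) follows from the same bound for the network. Examples are the infinite path and balloon graphs of [1], spherically symmetric trees and distance-regular graphs.

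Replacing $x_\ell$ by $x_\ell/F_\ell$ makes every $f_\ell$ equal to one, leaves $J$ unchanged, and makes $A$ bounded. A finite path can be continued by nodes with $f_\ell=1$, $g_\ell=0$, $p_\ell=a$ without affecting the original nodes. In the derivations we therefore take the path to be infinite with $f_\ell=1$. The factor $F_j$ is restored in the theorems.

### 2.2 Single Input Multiple Target Problem

Let $h_\ell(t)=(e^{At})_{\ell,0}$. After reversing time in the input, $x_\ell(t_f)=\langle u,h_\ell\rangle$ in $L^2(0,t_f)$, and the Gramian is $W_{k\ell}=\langle h_k,h_\ell\rangle$. We allow $t_f=\infty$, which gives the steady state Gramian. The $h_\ell$ are linearly independent because $h_\ell$ vanishes to order exactly $\ell$ at zero.

For a target set $\mathcal T$ and $j\in\mathcal T$, define

$$E_j(\mathcal T)=\inf\{\|u\|^2:\ \langle u,h_\ell\rangle=\delta_{\ell,j}\ \text{ for all }\ell\in\mathcal T\},$$

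with $\inf\emptyset=\infty$. For finite $\mathcal T$, this is the $j$th diagonal element of the inverse of the output Gramian $W_{\mathcal T}$.

We will express it through $\nu=j+\frac12$ and

$$\psi(r)=\exp\Big(\sum_{\ell\in\mathcal T,\ j<\ell\le r}\frac2\ell\Big),\qquad \Psi=\nu\int_\nu^\infty\frac{\psi(r)}{r^2}\,dr,\qquad \Omega(p)=p\Psi+\frac{\nu\,\psi(\infty)}{t_f}.\tag{3}$$

The last term is omitted when $t_f=\infty$. Note that $\Psi\ge1$, and that $\psi$ and $\Psi$ do not involve the weights. In Sections 3 and 4, $C$ and the constants in $O(\cdot)$ are absolute unless stated otherwise, and $C$ may change from line to line.

## 3 Directed Path Graph

We begin with $g_\ell=0$ and $p_\ell=p$. The responses are $\phi^p_\ell(t)=e^{-pt}t^\ell/\ell!$, and we denote the energy by $E^p_j(\mathcal T)$. In this section $\mathcal T$ is finite. Write

$$\mathcal T^+=\mathcal T\cap[j,\infty),\qquad\mathcal T^*=\mathcal T\cup\{0,\dots,j\}.$$

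For $z=\xi+\mathrm iy$ with $\xi>0$, put $r=|z|$ and

$$m(z)=\int_0^{t_f}u(t)e^{-pt}t^{z-1/2}\,dt,\qquad\text{so that}\quad\langle u,\phi_\ell^p\rangle=\frac{m(\ell+\frac12)}{\ell!}.\tag{4}$$

By the Paley–Wiener theorem, $v\mapsto s^{-z}\int_0^sv(t)t^{z-1/2}dt$ is an isometry of $L^2(0,s)$ onto the Hardy space $H^2$ of the right half-plane, with boundary measure $dy/2\pi$.

The targets beyond $j$ force $m$ to vanish on $\Lambda=\{\ell+\frac12:\ell\in\mathcal T,\ \ell>j\}$. We collect these zeros in

$$Z(z)=\psi(\infty)^z\prod_{\lambda\in\Lambda}\frac{\lambda-z}{\lambda+z}.$$

Since $|\lambda+z|^2-|\lambda-z|^2=4\lambda\xi$,

$$\frac{2\lambda\xi}{|\lambda+z|^2}\le\log\Big|\frac{\lambda+z}{\lambda-z}\Big|\le\frac{2\lambda\xi}{|\lambda-z|^2}.$$

We always have $|\lambda+z|\ge(\lambda+r)/3$. The same holds for $|\lambda-z|$ if $\xi\le r/2$ or $r\ge2\max\Lambda$. Under this bound, the terms $\lambda/|\lambda\pm z|^2$ with $\lambda\le r$ sum to at most $9$, and each term with $\lambda>r$ differs from $1/\lambda$ by at most $27r/\lambda^2$. Hence $\sum_\lambda2\lambda/|\lambda\pm z|^2=\log(\psi(\infty)/\psi(r))+O(1)$, and

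$$|Z(z)|\le(C\psi(r))^\xi\quad\text{for all }\xi>0,\tag{5}$$

$$|Z(z)|\ge(\psi(r)/C)^\xi\quad\text{if }\xi\le r/2\text{ or }r\ge2\max\Lambda.\tag{6}$$

The function $\chi(s)=\log\frac{1+s}{1-s}-2s$ is positive and increasing on $(0,1)$, and $\Lambda\subset\nu+\{1,2,\dots\}$. So for real $0<z\le\nu$,

$$-\log Z(z)\le\sum_{\lambda\in\Lambda}\chi(\nu/\lambda)\le\nu\int_0^1\frac{\chi(s)}{s^2}\,ds=C\nu.\tag{7}$$

We will also use the positive kernel

$$\operatorname{Re}\frac z{z^2+s^2}=\frac{\xi(r^2+s^2)}{|z^2+s^2|^2}.\tag{8}$$

Its integral over $s>0$ is $\pi/2$. The substitution $s\mapsto r^2/s$ shows that half of this comes from $s>r$. Finally, let $L(r)=\int_r^\infty\psi(s)s^{-2}ds$, so that $\Omega(p)/\nu=pL(\nu)+\psi(\infty)/t_f$.

### 3.1 Lower Bound

Let $\|u\|=1$ and suppose $m$ vanishes on $\Lambda$. We bound $|m(\nu)|$ in two ways.

If $t_f<\infty$, then $t_f^{-z}m(z)$ has $H^2$ norm at most one. Division by a Blaschke product preserves the norm, and evaluation at $\nu$ has norm $(2\nu)^{-1/2}\le1$. Since $\psi(\nu)=1$, Eq. (5) gives

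$$|m(\nu)|\le\big(Ct_f/\psi(\infty)\big)^\nu.\tag{9}$$

For the second bound, extend $u$ by zero to $(0,\infty)$ and write $e^{-pt}=\int_t^\infty pe^{-ps}ds$. Then $m(z)=\int_0^\infty pe^{-ps}s^zm_s(z)\,ds$, where each $m_s$ has $H^2$ norm at most one. The function $|m_s|^2$ is bounded by the Poisson integral of its boundary values, which is at most $2/\nu\le4$ at $z=\nu$. By Cauchy–Schwarz,

$$|m(z)|^2\le\Gamma(2\xi+1)p^{-2\xi}q(z),$$

where $q\ge0$ is harmonic and $q(\nu)\le4$. Using $\Gamma(2\xi+1)\le2(2\xi)^{2\xi}$, we obtain

$$\log|m(z)|\le\xi\log(2\xi/p)+q(z).\tag{10}$$

Put $\rho=\psi/L$. This function is nondecreasing and right-continuous, and $\rho(r)\le r$ with equality for $r\ge\max\mathcal T$. From $\psi(2r)\le e^2\psi(r)$ and $L(r)/2\le L(2r)\le L(r)$, we get $\rho(2r)\le C\rho(r)$.

Fix $R>2\max(\Lambda\cup\{\nu\})$ and consider the open set

$$D=\{z:\ \xi>\rho(r)/2,\ 0<r<R\},$$

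which contains $\nu$. On $\overline D\setminus\{0\}$ we have $\rho(2r)\le C\xi$. At a nonzero boundary point, either $r=R$ or $\xi\le\rho(r)/2$. In both cases (6) applies and $\xi\le\rho(r)$.

Define the harmonic function

$$V(z)=\xi\log L(2R)+\operatorname{Re}\int_0^{2R}\frac{z\rho(s)}{z^2+s^2}\,ds.$$

The range $s<2r$ contributes $O(\rho(2r))$. For $s\ge2r$, the kernel (8) equals $\xi s^{-2}(1+O(r^2/s^2))$. Since $\rho(s)/s^2=-(\log L)'(s)$ and $\rho(s)\le s$, it follows that

$$V(z)=\xi\log L(r)+O(\xi)\qquad\text{on }\overline D\setminus\{0\}.\tag{11}$$

The function $Y=\log|m/Z|+\xi\log p+V-q$ is subharmonic. By (6), (10) and (11), on $\partial D\setminus\{0\}$,

$$Y\le\xi\log\big(2\xi/\rho(r)\big)+O(\xi)\le C\xi.$$

Also $\limsup Y\le0$ as $z\to0$ in $D$, because $Z(0)=1$ and $L(r)\sim1/r$. The maximum principle for $Y-C\xi$ gives $Y(\nu)\le C\nu$. With (5) and (11), this reads

$$|m(\nu)|\le\big(C/(pL(\nu))\big)^\nu.\tag{12}$$

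Eqs. (9) and (12) give $|m(\nu)|\le(C\nu/\Omega(p))^\nu$. Since $j!\ge(\nu/C)^\nu$, we conclude from (4) that

$$E^p_j(\mathcal T^+)\ge\big(\Omega(p)/C\big)^{2j+1}.\tag{13}$$

### 3.2 Upper Bound

We now construct inputs. Let

$$\Phi(z)=\frac1{L(\nu)}\int_0^\infty\frac{z\psi(s)}{z^2+s^2}\,ds.$$

By (8), $\operatorname{Re}\Phi(z)\ge\psi(r)/(2L(\nu))$. Combining this with (5) and maximizing over the value of $\psi(r)$ gives

$$|Z(z)e^{-\Phi(z)}|\le(C_1L(\nu)\xi)^\xi\tag{14}$$

for an absolute $C_1\ge1$. For real $0<z\le\nu$, splitting the integral at $\nu$ and using $L(\nu)\ge1/\nu$ gives $\Phi(z)\le3\nu$.

Set $\sigma=\nu/(2eC_1\Omega(p))$ and $z_\ell=\ell+\frac12$. For $k\le j$, define

$$m(z)=\frac{\sigma^zZ(z)e^{-\Phi(z)}}{z+z_k}\prod_{0\le\ell\le j,\ \ell\ne k}\frac{z-z_\ell}{z+z_\ell}.$$

Then $(\sigma\psi(\infty))^{-z}m(z)$ lies in $H^2$, and $\sigma\psi(\infty)\le t_f$. Hence $m$ has the form (4) for a real input $u$. This input leaves every node of $\mathcal T^*\setminus\{k\}$ at zero. Expanding $e^{2pt}$ and using Plancherel's theorem and (14),

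$$\|u\|^2=\sum_{n\ge0}\frac{(2p)^n}{n!}\int\Big|m\Big(\frac n2+\mathrm iy\Big)\Big|^2\frac{dy}{2\pi}\le\sum_{n\ge0}\big(eC_1pL(\nu)\sigma\big)^n\le2.$$

At $z=z_k$, the displayed rational factors of $m$ have modulus $k!^2(j-k)!/(j+k+1)!\ge9^{-j}/(2j+1)$. With (7), this gives $|m(z_k)|\ge C^{-\nu}\sigma^{k+1/2}$. Rescaling $u$ and using $k!\le\nu^k$, we obtain

$$E_k^p(\mathcal T^*)^{1/2}\le C^\nu\,\Omega(p)^{k+1/2},\qquad0\le k\le j.\tag{15}$$

Here $\Omega$ is still the quantity (3) associated with $j$.

## 4 Weighted Paths

We next transfer (13) and (15) to arbitrary weights. A matrix is *totally nonnegative* (TN) if all its minors are nonnegative. Let $S=\operatorname{diag}((-1)^\ell)$, and let $\mathbf e_\ell$ be the coordinate vectors. We use the following standard facts [12].

1. Products of TN matrices are TN.
2. If $X$ is invertible and TN, then $SX^{-1}S$ is TN.
3. A tridiagonal matrix with nonnegative entries and nonnegative principal minors is TN.
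4. A finite unit upper triangular TN matrix is a product of factors $I+\epsilon\,\mathbf e_i\mathbf e_{i+1}^T$ with $\epsilon\ge0$.
5. The Hankel matrix of moments of a positive measure on $[0,\infty)$ is TN.

### 4.1 Changes of Basis

Let $P_\ell(z)=\prod_{i=1}^\ell(z+\theta_{\ell i})$ be the characteristic polynomial of the leading $\ell\times\ell$ block of $A$, which is also that of $J$. By (2), $\theta_{\ell i}\in[a,b]$. The three term recurrence gives $P_\ell(A)\mathbf e_0=\mathbf e_\ell$. Consequently the unit upper triangular matrices $K^p$ and $Q^p$ defined by

$$K^p_{\ell k}=\big((A+pI)^k\big)_{\ell,0},\qquad P_\ell(z)=\sum_kQ^p_{k\ell}(z+p)^k$$

are mutually inverse. For $p\in[a,b]$ we have $|Q^p_{k\ell}|\le\binom\ell kb^{\ell-k}$, and

$$h_\ell=\sum_kK^b_{\ell k}\phi^b_k,\qquad\phi^a_k=\sum_\ell Q^a_{k\ell}h_\ell.\tag{16}$$

The first identity is the exponential series. The second series converges locally uniformly for complex $t$, since $|h_\ell(t)|\le(\|A\||t|)^\ell e^{\|A\||t|}/\ell!$. Its sum is identified by multiplying by $e^{at}$ and comparing Taylor coefficients.

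Both $K^b$ and $Q^a$ are TN, by a standard induction (see, e.g., [13]). If $M$ is tridiagonal and TN, then $[\mathbf e_0\ \ M]$ is TN, and hence so is

$$[\mathbf e_0,M\mathbf e_0,\dots,M^n\mathbf e_0]=[\mathbf e_0\ \ M]\begin{bmatrix}1&0\\0&[\mathbf e_0,\dots,M^{n-1}\mathbf e_0]\end{bmatrix}.$$

The matrices $A+bI$ and $-S(A+aI)S$ have nonnegative entries. Their principal minors are those of $J+bI$ and $-(J+aI)$, so both are TN by (2). The first choice of $M$ shows that $K^b$ is TN. The second shows that $SK^aS$ is TN, and Fact 2, applied to leading blocks, shows that $Q^a$ is TN.

In particular, (16) gives $0\le h_\ell\le\phi^a_\ell$, so the steady state Gramian exists.

### 4.2 Comparison of Energies

Let $v_0,\dots,v_N$ be linearly independent functions with TN Gram matrix. Let $\mathcal T\subset\{0,\dots,N\}$ contain $j$, and suppose $\mathcal I=\mathcal T\cap[0,j]$ consists of consecutive integers. Write $\mathcal E(v,\beta)$ for the least $\|u\|^2$ subject to $\langle u,v_\ell\rangle=\beta_\ell$ on $\mathcal T$. Call $\beta$ *alternating* if it is supported on $\mathcal I$ and $(-1)^{j-k}\beta_k\ge0$.

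Let $U$ be unit upper triangular and TN, with principal block $U_{\mathcal I}$, and put $w_\ell=\sum_kU_{\ell k}v_k$. We claim that, for alternating $\beta$,

$$\mathcal E(w,\beta)\le\mathcal E(v,U_{\mathcal I}^{-1}\beta).\tag{17}$$

Because $\mathcal I$ is an interval, the map $U\mapsto U_{\mathcal I}$ is multiplicative. Each factor in Fact 4 keeps the Gram matrix TN, and the inverse of its block keeps $\beta$ alternating. It therefore suffices to treat one factor, for which $w_i=v_i+\epsilon v_{i+1}$ and the other functions are unchanged.

If $i\notin\mathcal T$, or if both $i$ and $i+1$ lie in $\mathcal T$, the two sides of (17) have equivalent constraints. In the remaining case $i\in\mathcal T$ and $i+1\notin\mathcal T$, so $i\ge j$ and $U_{\mathcal I}=I$. Let $G$ be the Gram matrix of $(w_\ell)_{\ell\in\mathcal T}$, and put

$$c=G^{-1}\beta,\qquad\gamma=G^{-1}\big(\langle w_\ell,w_{i+1}\rangle\big)_{\ell\in\mathcal T}.$$

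Differentiating $\mathcal E(w,\beta)=\beta^TG^{-1}\beta$ gives

$$\frac d{d\epsilon}\mathcal E(w,\beta)=-2c_i\,\beta^T\gamma.$$

Let the signs $s_k=\pm1$ alternate along $\mathcal T$ with $s_j=1$, so that $s_k\beta_k\ge0$. Fact 2 gives $s_is_k(G^{-1})_{ik}\ge0$, and hence $s_ic_i\ge0$.

By Cramer's rule, $\gamma_k\det G$ is the determinant of $G$ with column $k$ replaced by the column of $w_{i+1}$. For $k\le i$, moving that column to its natural position multiplies the determinant by $s_is_k$ and produces a minor of the full Gram matrix of $w$. Thus $s_is_k\gamma_k\ge0$, and $s_i\beta^T\gamma\ge0$. The derivative is nonpositive for every $\epsilon\ge0$, which proves (17).

Now take $t_f<\infty$ and any finite $\mathcal T$. The Gram matrix of $\phi^b$ is TN by Fact 5. Letting $N\to\infty$ in the truncations of the first series in (16) shows that $W$ is TN too. We may therefore apply (17) to the truncations of both series, with $\beta=\mathbf e_j$, and pass to the limit. For $\mathcal T^+$ we have $\mathcal I=\{j\}$, and we obtain the exact comparison

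$$E_j^a(\mathcal T^+)\le E_j(\mathcal T^+)\le E_j^b(\mathcal T^+).\tag{18}$$

For $\mathcal T^*$ and $U=K^b$, the vector $U_{\mathcal I}^{-1}\mathbf e_j$ has entries $Q^b_{kj}$. Superposing optimal inputs gives

$$E_j(\mathcal T^*)^{1/2}\le\sum_{k=0}^j\binom jkb^{j-k}E^b_k(\mathcal T^*)^{1/2}.\tag{19}$$

Both inequalities extend to $t_f=\infty$ by convergence of the Gramians.

### 4.3 Target Density

Adding constraints cannot lower the energy, so $E_j(\mathcal T^+)\le E_j(\mathcal T)\le E_j(\mathcal T^*)$. Eqs. (13) and (18) bound the left side from below. By (15), the right side of (19) is at most $C^\nu\Omega(b)^{1/2}(b+\Omega(b))^j$, and $b\le\Omega(b)$.

For infinite $\mathcal T$, weak compactness of balls in $L^2$ gives $E_j(\mathcal T)=\lim_nE_j(\mathcal T\cap[0,n])$, while the quantities (3) converge monotonically. We have proved our first result.

**Theorem 1.** *There is an absolute constant $C$ such that, for every weighted path satisfying (2), every target set $\mathcal T$, every $j\in\mathcal T$ and every $0<t_f\le\infty$,*

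$$\big(\Omega(a)/C\big)^{2j+1}\le F_j^2\,E_j(\mathcal T)\le\big(C\,\Omega(b)\big)^{2j+1}.\tag{20}$$

*In particular, the steady state energy is finite if and only if $\Psi<\infty$. For $t_f<\infty$, the energy is finite if and only if $\sum_{\ell\in\mathcal T\setminus\{0\}}1/\ell<\infty$.*

Eq. (20) separates three effects. Distance sets the exponent, redundancy of shortest paths supplies the factor $F_j^{-2}$, and the other targets act as though the regulation were multiplied by $\Psi$.

The finiteness conditions do not depend on $j$ or on any finite part of $\mathcal T$. When the relevant condition fails, a finite energy input that leaves $\mathcal T$ at zero therefore leaves every node at zero. This extends Fuchs's criterion, for integer exponents, to all weighted paths satisfying (2).

Say that $\mathcal T$ has density $\alpha$ if $\sum_{\ell\in\mathcal T,\,1\le\ell\le r}1/\ell-\alpha\log r$ is bounded for $r\ge1$. Periodic sets have this property. By Kolmogorov's convergence criterion, so does almost every set obtained by choosing nodes independently with probability $\alpha$. For $\mathcal T\cap[0,n]$ we then have $\psi(r)\asymp\min(r,n)^{2\alpha}$ for $r\ge\nu$. For fixed $j$ and $t_f=\infty$, Theorem 1 gives

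$$E_j(\mathcal T\cap[0,n])\asymp\begin{cases}1,&\alpha<\frac12,\\(\log n)^{2j+1},&\alpha=\frac12,\\n^{(2\alpha-1)(2j+1)},&\alpha>\frac12,\end{cases}\tag{21}$$

as $n\to\infty$, with constants independent of $n$. For fixed finite $t_f$, the order is $n^{2\alpha(2j+1)}$ for every $\alpha$. The transition at one half thus appears only in the large time limit.

## 5 Spacing of Target Nodes

We now ask when single target energies predict the energy of every control action. Take an infinite weighted path, $t_f=\infty$, and an infinite set $\mathcal T=\{\ell_1<\ell_2<\cdots\}$. We seek a constant $\kappa$ such that

$$\beta^TW_{\mathcal S}^{-1}\beta\le\kappa\sum_{\ell\in\mathcal S}\frac{\beta_\ell^2}{W_{\ell\ell}}\qquad\text{for all finite }\mathcal S\subset\mathcal T\text{ and all }\beta.\tag{22}$$

Put $R_{k\ell}=W_{k\ell}/\sqrt{W_{kk}W_{\ell\ell}}$ and $\mathbf R=(R_{\ell_i\ell_k})_{i,k}$. Then (22) says that $c^T\mathbf Rc\ge|c|^2/\kappa$ for all finitely supported $c$. For powers $t^\ell$ on a finite interval, the corresponding property requires geometric growth of the exponents [14]. The condition here will be much weaker. In this section constants may depend on the path and on $\mathcal T$.

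The matrix $(P_\ell(s)I-P_\ell(A))(sI-A)^{-1}$ is a polynomial in $A$ of degree less than $\ell$, so its $(\ell,0)$ element vanishes. Using $P_\ell(A)\mathbf e_0=\mathbf e_\ell$ and $(A^n)_{\ell\ell}=(J^n)_{\ell\ell}$, we obtain the Laplace transform

$$\hat h_\ell(s)=\frac1{P_\ell(s)}\int_a^b\frac{d\mu_\ell(\theta)}{s+\theta},\qquad\operatorname{Re}s>-a,\tag{23}$$

where the probability measure $\mu_\ell$ is the spectral measure of $-J$ at $\mathbf e_\ell$. This is the classical first passage factorization for birth and death processes [11].

Let $\pi_\ell=h_\ell/\hat h_\ell(0)$, $M_\ell=\sum_i\theta_{\ell i}^{-1}$ and $V_\ell=\sum_i\theta_{\ell i}^{-2}$. Eigenvalue interlacing gives

$$b^{-1}\le M_{\ell+1}-M_\ell\le a^{-1},\qquad b^{-2}\le V_{\ell+1}-V_\ell\le a^{-2}.\tag{24}$$

For real $|s|\le a/2$, estimating each factor in (23) gives

$$|\hat\pi_\ell(s+\mathrm i\omega)|\le Ce^{-sM_\ell+Cs^2\ell}\Big(1+\frac{\omega^2}{4b^2}\Big)^{-(\ell+1)/2}.\tag{25}$$

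Taylor expansion of (23) shows that $e^{\mathrm i\omega M_\ell/\sqrt{V_\ell}}\,\hat\pi_\ell(\mathrm i\omega/\sqrt{V_\ell})\to e^{-\omega^2/2}$. By (25), these functions are dominated by $C(1+\omega^2)^{-1/2}$. Hence $\sqrt{V_\ell}\,\pi_\ell(M_\ell+t\sqrt{V_\ell})$ converges in $L^2(\mathbb R)$ to the standard normal density. It follows that $\|\pi_\ell\|\asymp(\ell+1)^{-1/4}$, and that

$$R_{k\ell}=\exp\Big(-\frac{(M_\ell-M_k)^2}{4V_k}\Big)+o(1)\tag{26}$$

when $k\to\infty$ with $\sqrt\ell-\sqrt k$ nonnegative and bounded. In this range, (24) gives $(M_\ell-M_k)/\sqrt{V_k}\asymp\sqrt\ell-\sqrt k$.

For arbitrary $k<\ell$, use $\langle\pi_k,\pi_\ell\rangle\le\|e^{st}\pi_k\|\,\|e^{-st}\pi_\ell\|$ with $s=a/(2\sqrt\ell)$. Eqs. (24), (25) and Plancherel's theorem give

$$0\le R_{k\ell}\le C\exp\Big(-\frac a{2b}\big(\sqrt\ell-\sqrt k\big)\Big).\tag{27}$$

Suppose first that the gaps $\sqrt{\ell_{i+1}}-\sqrt{\ell_i}$ tend to zero along a subsequence. By (26), the corresponding $2\times2$ blocks of $\mathbf R$ have an eigenvalue tending to zero, so (22) fails.

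Suppose instead that all gaps are at least $\delta>0$. By (27), the elements of $\mathbf R$ decay exponentially away from the diagonal. Thus $\mathbf R$ is bounded, which gives the reverse of (22) with some positive constant.

For (22) itself we use Ingham's inequality [15]. For real $t_i$ separated by $\delta'$, it bounds the integral of $|\sum c_ie^{\mathrm it_i\omega}|^2$ over $|\omega|\le2\pi/\delta'$ from below by $|c|^2$ times a positive constant depending only on $\delta'$. Taking $\delta'=a\delta/b$, we get $\eta>0$ such that

$$\sum_{i,k}c_ic_ke^{-(t_i-t_k)^2/4}=\frac1{\sqrt\pi}\int\Big|\sum_ic_ie^{\mathrm it_i\omega}\Big|^2e^{-\omega^2}d\omega\ge\eta|c|^2.\tag{28}$$

Fix $N$, and consider principal blocks of $\mathbf R$ on $N$ consecutive indices moving to infinity. Pass to a subsequence on which each of the $N-1$ gaps either stays bounded or tends to infinity. By (24), (26) and (27), every limit of these blocks is a direct sum of matrices of the form in (28). Hence all sufficiently distant blocks have smallest eigenvalue at least $\eta/2$.

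Summing over the blocks and dividing by $N$ gives, for $c$ supported sufficiently far out,

$$\sum_{i,k}c_ic_k\mathbf R_{ik}\Big(1-\frac{|i-k|}N\Big)_+\ge\frac\eta2|c|^2.$$

By the exponential decay, the left side differs from $c^T\mathbf Rc$ by at most $C|c|^2/N$. Choosing $N$ large, we obtain $c^T\mathbf Rc\ge\eta|c|^2/4$ whenever $c$ vanishes on a fixed finite set of initial indices.

For general $c$, put $y=\sum_ic_ih_{\ell_i}/\|h_{\ell_i}\|$. The reciprocals of the nonzero $\ell_i$ are summable, so each $E_{\ell_i}(\mathcal T)$ is finite by Theorem 1. Pairing $y$ with the corresponding inputs bounds each of the finitely many initial coefficients by $C\|y\|$. Subtracting those terms and applying the previous bound gives $|c|\le C\|y\|$, which is (22). This proves our second result.

**Theorem 2.** *On an infinite weighted path satisfying (2), with $t_f=\infty$, inequality (22) holds for some $\kappa$ if and only if*

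$$\inf_i\big(\sqrt{\ell_{i+1}}-\sqrt{\ell_i}\big)>0.$$

*In that case the two sides of (22) agree up to constant factors.*

For such targets, the worst case energy over unit control actions is comparable to the largest single target energy, however many targets are used. Targets at the perfect squares are an example.

## 6 Multi-Driver Problem

Dead ends were singled out in [1] as the costly parts of a power grid. We now show that (20) holds on a dead end regardless of the topology to which it is attached.

Consider a finite undirected network with nonnegative edge weights, symmetric matrix $-bI\preceq A\preceq-aI$, and $n_d$ driver nodes. Let $v_d$ be a node at finite distance $d$ from the driver set. Let $v_d,v_{d+1},\dots,v_n$ be a path whose nodes after $v_d$ are not drivers and have no neighbors other than those adjacent along the path. We label targets on this path by their indices. Put $w=\max_k(A^d)_{v_d,k}>0$, where $k$ ranges over the drivers. Constants below depend only on $a,b,d,n_d,w$.

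Form an auxiliary weighted path from $d$ nodes with $f_\ell=1$, $g_\ell=0$, $p_\ell=a$, followed by $v_d,\dots,v_n$ with their own weights. It satisfies (2). Let $h_\ell$ be its responses, and let $h_\ell^{(k)}$ be the response of $v_\ell$ to driver $k$ in the network. In both systems, the nodes after $v_d$ are driven only by the state of $v_d$. Therefore

$$\hat h^{(k)}_\ell=X_k\hat h_\ell\quad(\ell\ge d),\qquad X_k=\hat h_d^{(k)}/\hat h_d.$$

For $\operatorname{Re}s\ge0$, the values of the integrand in (23) lie in one quadrant, so $|\hat h_d(s)|\asymp(1+|s|)^{-d-1}$. On the same half-plane $|\hat h_d^{(k)}|\le1/a$, and for $|s|\ge2b$ the Neumann series gives

$$\hat h_d^{(k)}(s)=(A^d)_{v_d,k}\,s^{-d-1}+O(|s|^{-d-2}).$$

Thus every $X_k$ is bounded on $\operatorname{Re}s\ge0$. For a driver attaining $w$, the function $1/X_k$ is bounded on some half-plane $\operatorname{Re}s\ge s_0>0$.

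A bounded analytic transfer function is causal, so its supremum bounds its norm on every $L^2(0,t_f)$. For $y=\sum c_\ell h_\ell$ and $y^{(k)}=\sum c_\ell h^{(k)}_\ell$, we obtain

$$C^{-1}\|e^{-s_0t}y\|^2\le\sum_k\|y^{(k)}\|^2\le C\|y\|^2.$$

The middle term is the quadratic form of the network's output Gramian. The outer terms are multiples of those of the auxiliary path, with every $p_\ell$ increased by $s_0$ on the left. We invert these inequalities, apply Theorem 1, and use $\Omega(b+s_0)\le(1+s_0/b)\Omega(b)$. This gives our last result.

**Theorem 3.** *For targets on a dead end of a network as above, Eq. (20) holds for all $0<t_f\le\infty$, with $F_j$ the product of the edge weights from $v_d$ to $v_j$. The constant $C$ depends only on $a,b,d,n_d,w$.*

In particular, no fixed number of drivers placed outside a long dead end can shift the threshold in (21).

## 7 Conclusion

For weighted paths satisfying (2), and for dead ends of stable undirected networks, we estimated the energy needed to move one target while the others end at zero. The other targets enter only through the sums of their reciprocal distances. This produces a steady state transition at density one half that neither the weights nor the redundancy of paths can move. On infinite weighted paths, single target energies predict all steady state energies up to a constant exactly when targets near distance $\ell$ are at least of order $\sqrt\ell$ apart.

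The two bounds in (20) differ by a factor exponential in $j$. They are sharp in order for a fixed moved node, but they do not identify the exact exponential rate as that node recedes. Targets in general position in an arbitrary network also remain open, since the total positivity used in Section 4 need not hold there.
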